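\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\avg}[1]{\frac{1}{|#1|}\int_{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\title{RIGID MAPS FOR AUTONOMOUS INTEGRAL FUNCTIONALS\\[4pt]
\large Semicontinuity at a point and minimality without the Legendre--Hadamard condition, for large systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study functionals $I_f(v)=\int_\Omega f(\nabla v)\,dx$ with no upper growth condition on $f$. Here $\Omega\subset\R^n$ is a bounded Lipschitz domain, $n\geq2$, and $v$ has $m\geq n(n+9)/2$ components. We construct real valued $C^\infty$ integrands, with any prescribed coercivity, for which $I_f$ is sequentially weakly lower semicontinuous at a map $u$ although $D^2f(\nabla u)$ is negative definite outside a set of small measure. The lower semicontinuous envelope of $I_f$ is then not the integral of any function of the gradient. The relaxation theorem also fails for a Dirichlet problem with smooth data. If $\overline\Omega$ is not star-shaped, a map with the same defect can be the unique minimizer of such a problem, with an energy gap to every competitor. On these domains we also obtain a smooth strongly polyconvex integrand whose unique minimizer is nowhere locally Lipschitz and satisfies the Euler--Lagrange system on no open set. All these results come from one rigidity theorem for the sublevel sets of a polyconvex functional.
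\end{abstract}

\section{Introduction}
To decide whether an integral functional is lower semicontinuous at a given function, one expects to look only at the integrand along that function. For functionals of two unrelated variables, the global theory goes back to C.~Olech and A.~D.~Ioffe \cite{Io}, and E.~Giner \cite{Gi} has localized it. He bounds lower limits of integrals from below by the integral of a biconjugate (\cite{Gi}, Theorem 6.3). He deduces that, under Ioffe's lower compactness criterion, a lower semicontinuous integrand which agrees with its biconjugate along a function gives a functional which is strong-weak lower semicontinuous at that function (\cite{Gi}, Corollary 7.6). No upper bound on the integrand is needed. For continuous integrands on $L_p(\Omega,\R^d)$ the pointwise condition is also necessary, again without any upper bound, because one may oscillate on a measurable set where the function is bounded and change nothing elsewhere.

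This article is about the same question for gradients, which cannot be modified on an arbitrary measurable set. Let
$$I_f(v)=\int_\Omega f(\nabla v)\,dx,\qquad v:\Omega\subset\R^n\to\R^m .$$
The biconjugate is now replaced by the quasiconvex envelope $Qf$, and the pointwise condition is
\begin{equation}\label{W}
Qf(\nabla u(x))=f(\nabla u(x))\quad\mbox{for almost every }x .
\end{equation}
For smooth $f$ it implies the Legendre--Hadamard condition: $D^2f(\nabla u(x))$ is non negative on matrices of rank one. By the work of L.~M.~Graves \cite{Gr} and N.~G.~Meyers \cite{Me}, minimizers of class $C^1$ satisfy these conditions. When $f$ lies between two multiples of $|\xi|^p$, $p>1$, up to constants, the lower semicontinuous envelope of $I_f$ is $I_{Qf}$ (B.~Dacorogna \cite{Da}, E.~Acerbi and N.~Fusco \cite{AF}). Then (\ref{W}) characterizes the points of weak lower semicontinuity and holds for all minimizers; see also M.~A.~Sychev \cite{Sy1}. Faster growth has been treated under additional structural hypotheses \cite{Sy2}, \cite{AM}, \cite{MS}. For $m=1$, the relaxation theorem for superlinear autonomous integrands with Lipschitz boundary data needs no upper growth condition (T.~Bertin and P.~Huguet \cite{BH}, building on P.~Bousquet \cite{Bo}). One might therefore hope that for systems the upper bound is a technical assumption, at least when $f$ is smooth and so coercive that all maps of finite energy are continuous and almost everywhere differentiable.

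We show that it is not. Let $n\geq2$ and $m\geq n(n+9)/2$, so that $m=11$ is allowed in the plane, and let $\Omega$ be a bounded Lipschitz domain. In each of the following statements $f$ is real valued, of class $C^\infty$, depends on the gradient alone, and has any coercivity prescribed in advance.
\begin{itemize}
\item $I_f$ can be sequentially weakly lower semicontinuous at a map $u$ such that $D^2f(\nabla u)$ is negative definite outside a set of small measure. Its envelope is then not of the form $\int_\Omega F(\nabla v)\,dx$ (Theorem \ref{thmA}).
\item For a Dirichlet problem with smooth data one can have $\min I_{Qf}<\inf I_f$. If $\overline\Omega$ is not star-shaped, the problem can have a unique minimizer $u$, which violates the Legendre--Hadamard condition outside a set of small measure and satisfies $I_f(v)\geq I_f(u)+1$ for every other admissible $v$ (Theorem \ref{thmB}).
\item A strongly polyconvex $f$ can exhibit the Lavrentiev phenomenon for smooth Dirichlet data. If $\overline\Omega$ is not star-shaped, its unique minimizer can have unbounded gradient on every open set and solve the Euler--Lagrange system on none (Theorem \ref{thmC}).
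\end{itemize}
We obtain no upper bound on the growth of these integrands, and we say nothing about small values of $m$, such as $m=n=2$ or $m=n=3$.

The third statement should be compared with several known examples. J.~M.~Ball and V.~J.~Mizel \cite{BMi} found minimizers which violate the Euler--Lagrange equation, for integrands depending on $(x,u,u')$. The Lavrentiev gaps of nonlinear elasticity rely on discontinuous maps \cite{BMu} or on energies which are infinite unless the Jacobian is positive \cite{FHM}, \cite{BHMR}. S.~M\"uller and V.~\v Sver\'ak \cite{MSv} and L.~Sz\'ekelyhidi \cite{Sz} built nowhere $C^1$ critical points, and A.~Guerra and R.~Tione \cite{GT} a singular minimizer of a smooth strongly polyconvex functional in the plane. Under standard growth conditions, minimizers are smooth on an open set of full measure by L.~C.~Evans' theorem \cite{Ev}. In Theorem \ref{thmC}$(b)$ this open set is empty.

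Section 2 contains the notation and an inequality of Korn type. Some components of our maps equal a multiple of $x\otimes x$, so that the position $x$ can be read from the gradient. In Section 3 we insert into a smooth map a thin chain of overlapping balls, on each of which a block of the gradient takes an extreme value. Section 4 shows that such a chain cannot be interrupted: a solution of the associated differential inclusion which nearly reproduces a piece of one ball reproduces the whole chain, up to a homothety. In Section 5 we superpose infinitely many chains, denser and denser, each of which forces the next. This gives the main result, Theorem \ref{thmR}. Sections 6 and 7 apply it to semicontinuity at a point and to minimizers.

Several ideas are borrowed. Building an integrand around the gradient of a chosen map is the method of the counterexamples to regularity of J.~Ne\v cas \cite{Ne2} and of V.~\v Sver\'ak and X.~Yan \cite{SY}. Separating two sets of matrices by the sign of a determinant, and deducing that a small inclusion of one phase in the other is costly, belongs to the theory of incompatible sets \cite{Sv}, \cite{BJ}. The iteration in Lemma \ref{lemE} is of the kind usual in partial regularity. As far as we know, the continuation along a chain and the way successive chains force one another are new.

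\section{Preliminaries}
Throughout, $n\geq2$, $N=n(n+1)/2$ and $m\geq N+4n=n(n+9)/2$. The space $\M=\R^{m\times n}$ carries the Euclidean norm. A \emph{domain} is a nonempty bounded connected open subset of $\R^n$. Balls are open, $\frac12B$ is the ball concentric with $B$ of half its radius, and $\osc_Ez$ is the diameter of $z(E)$. We fix an arbitrary convex non decreasing function $\theta:[0,\infty)\to[0,\infty)$, and call $f$ \emph{coercive} if, for some constant $c$,
$$f(\xi)\geq\theta(|\xi|)+|\xi|^{n+1}-c\qquad(\xi\in\M).$$
Maps in $W^{1,n+1}$ are identified with their continuous representatives.

For a continuous $f:\M\to[0,\infty)$, let $\overline{I}_f(v)$ be the infimum of $\liminf_iI_f(v_i)$ over the sequences converging weakly to $v$ in $W^{1,1}(\Omega,\R^m)$, and let
$$Qf(\xi)=\inf\Big\{\int_{(0,1)^n}f(\xi+\nabla\phi)\,dx:\ \phi\in C_c^\infty((0,1)^n,\R^m)\Big\}.$$
Let $T(\xi)$ be the list of all minors of $\xi$, of orders $1$ to $n$. A non negative function is \emph{polyconvex} if it equals $\rho\circ T$ with $\rho$ convex, lower semicontinuous and $[0,\infty]$-valued. We call $f$ \emph{strongly polyconvex} if $f-t|\xi|^2$ is polyconvex for some $t>0$. The polyconvex hull of a compact set $\KK\subset\M$ is the compact set $\KK^{pc}=\{\xi:T(\xi)\in\operatorname{co}T(\KK)\}$.

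We use the following classical facts \cite{Ba}, \cite{Da}. The function $Qf$ is convex along lines of rank one, and $QP=P$ if $P$ is polyconvex. If $v_i\rightharpoonup v$ in $W^{1,n+1}$, then $T(\nabla v_i)\rightharpoonup T(\nabla v)$ in $L_{1+1/n}$. Hence $\liminf_iI_P(v_i)\geq I_P(v)$ for every non negative polyconvex $P$.

\begin{lem}\label{lemP}
For every nonempty compact set $\KK\subset\M$ there is a non negative polyconvex function of class $C^\infty$ whose zero set is $\KK^{pc}$.
\end{lem}
Proof of Lemma \ref{lemP}. Write $\operatorname{co}T(\KK)$ as the intersection of countably many supporting half-spaces $\{\langle a_i,\cdot\rangle\leq b_i\}$ with $|a_i|=1$. The $b_i$ are bounded. Let $\chi$ be smooth, convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Take $\sum_i2^{-i}\chi(\langle a_i,T(\xi)\rangle-b_i)$. $\;\Box$

\medskip
For an $n\times n$ matrix $F$, not necessarily symmetric, $F\geq t$ means that $\langle Fe,e\rangle\geq t$ for all unit vectors $e$. We have
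\begin{equation}\label{det}
F\geq t\geq0\ \Longrightarrow\ \det F\geq t^n .
\end{equation}
Indeed the singular values of $F$ are at least $t$, and $F+s\,\Id$ is invertible for all $s>0$, which fixes the sign.

Let $\HH$ be the vector space of the maps $g(x)=\lambda x+c$, with $\lambda\in\R$ and $c\in\R^n$, normed by $\|g\|=|\lambda|+|c|$. Put $\HH_\eta=\{g\in\HH:\|g-\id\|\leq\eta\}$. When $\lambda>0$ we set
$$U^g=\lambda^{-1}\,U\circ g,\qquad\mbox{so that}\qquad\nabla U^g=(\nabla U)\circ g .$$
The space $\HH$ has finite dimension and is invariant under translations and dilations of the variable. Hence, if $B'\subset B$ are balls and the radius of $B'$ is at least half that of $B$,
\begin{equation}\label{norm}
\sup_B|g|^2\leq C(n)\avg{B'}|g|^2\,dx\qquad(g\in\HH).
\end{equation}

We split the first $N+4n$ components of an $\R^m$-valued map $v$ into \emph{blocks}: $v^0$ with values in $\R^N$, and $v^1,\dots,v^4$ with values in $\R^n$. The rows of a matrix $\xi\in\M$ are split in the same way into $\xi^0,\dots,\xi^4$. Given $\kappa>0$, let
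$$w(x)=\kappa\,(x_ix_j)_{i\leq j}\in\R^N,\qquad\ell(y)=\nabla w(y).$$
The map $\ell$ is linear and injective. Every $\xi\in\M$ has a unique decomposition
$$\xi^0=\ell(y(\xi))+\omega(\xi),\qquad y(\xi)\in\R^n,\quad\omega(\xi)\perp\ell(\R^n).$$
We call $y(\xi)$ the \emph{label} of $\xi$. If $U^0=w$, the label of $\nabla U(x)$ is $x$.

\begin{prop}\label{propK}
Let $B$ be a ball and $v\in W^{1,2}(B,\R^m)$. Let $g_B$ be the orthogonal projection of $y(\nabla v)$ on $\HH$ in $L_2(B,\R^n)$. Then
$$\int_B|y(\nabla v)-g_B|^2\,dx\leq C(n,\kappa)\int_B|\omega(\nabla v)|^2\,dx .$$
\end{prop}
Proof of Proposition \ref{propK}. By scaling we may suppose that $B$ is the unit ball. Write $y=y(\nabla v)$ and $\omega=\omega(\nabla v)$, and denote the components of $v^0$ by $v_{ij}=v_{ji}$. Then $\partial_kv_{ij}=\kappa(\delta_{ik}y_j+\delta_{jk}y_i)+\omega_{ij,k}$. For $i\neq j$, the equality of the mixed derivatives of $v_{ii}$ and of $v_{ij}$ gives
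$$2\kappa\,\partial_jy_i=\partial_i\omega_{ii,j}-\partial_j\omega_{ii,i},\qquad
\kappa(\partial_jy_j-\partial_iy_i)=\partial_i\omega_{ij,j}-\partial_j\omega_{ij,i}.$$
So $\mathcal{D}y=\nabla y-\frac1n(\operatorname{div}y)\Id$ satisfies $\|\mathcal{D}y\|_{H^{-1}}\leq C\|\omega\|_{L_2}$.

For any vector field $y$, each second derivative of $y$ is a linear combination of first derivatives of $\mathcal{D}y$. This is clear for $\partial_k\partial_jy_i$ with $j\neq i$, and $\partial_i^2y_i=\partial_i(\partial_iy_i-\partial_jy_j)+\partial_j\partial_iy_j$. In particular the kernel of $\mathcal{D}$ is $\HH$. The inequality of Ne\v cas \cite{Ne1} states that $\|z\|_{H^k}\leq C(\|z\|_{H^{k-1}}+\|\nabla z\|_{H^{k-1}})$ on $B$, for every integer $k$. With $k=0$ and $k=-1$ it gives
$$\|y\|_{L_2}\leq C(\|\mathcal{D}y\|_{H^{-1}}+\|y\|_{H^{-1}})\qquad(y\in L_2(B,\R^n)).$$
Since $L_2$ embeds compactly in $H^{-1}$, the last term can be dropped on the orthogonal complement of the kernel. We apply this to $y-g_B$. $\;\Box$

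\section{Pinned maps and their polyconvex hulls}
In this section and the next, $J$ is one of the pairs $\{1,2\}$ and $\{3,4\}$.

\begin{Def}\label{defpin}
Let $S>0$, and let $D^j$, $j\in J$, be two open sets whose union $D$ is connected. A map $U\in C^\infty(\R^n,\R^m)$ is \emph{$S$-pinned on $D$ in the blocks $J$} if $U^0=w$ and, for $j\in J$,
$$\nabla U^j+S\,\Id\geq0\ \mbox{ on }\R^n,\qquad\nabla U^j+S\,\Id=0\ \mbox{ on }D^j .$$
\end{Def}

A map can be pinned along a polygonal line by a modification whose support is as small as we wish and whose gradient stays bounded.

\begin{prop}\label{propC}
Let $V\in C^\infty(\R^n,\R^m)$ satisfy $V^0=w$, with $\nabla V^j$ bounded for $j\in J$. Let $R>0$, and let $\gamma$ be a connected finite union of closed segments. There are $S\geq R+1$ and $L$ such that, for every $h\in(0,1)$, one can find a finite set $Z$ and a map $U$ with the following properties.\\
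$(a)$ $Z$ has at most $L/h$ points, and its Hausdorff distance to $\gamma$ is at most $\sqrt n\,h$.\\
$(b)$ $U$ is $S$-pinned in the blocks $J$ on $D=\bigcup_{c\in Z}B(c,0.6h)$, and each of these balls lies in one of the sets $D^j$.\\
$(c)$ $U-V$ vanishes outside the blocks $J$ and outside $A=\bigcup_{c\in Z}\overline B(c,0.7h)$. Moreover $|U-V|\leq Lh$ and $|\nabla U-\nabla V|\leq L$.
\end{prop}
Proof of Proposition \ref{propC}. Let $Z$ be the set of the $c\in h\mathbb{Z}^n$ whose cube $c+[-h/2,h/2]^n$ meets $\gamma$. Then $(a)$ holds. The cubes containing a given point are connected to each other through common faces, and $\gamma$ is connected. So any two points of $Z$ are joined in $Z$ by steps of length $h$, and $D$ is connected.

Split $Z$ into two classes $Z^j$, $j\in J$, according to the parity of the sum of the coordinates of $c/h$. Put $D^j=\bigcup_{c\in Z^j}B(c,0.6h)$. Two points of the same class are at distance at least $\sqrt2\,h$, so the balls $\overline B(c,0.7h)$, $c\in Z^j$, are disjoint.

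Take smooth non increasing functions $\zeta_1,\zeta_2:[0,\infty)\to[0,1]$, where $\zeta_1$ passes from $1$ to $0$ on $[0.6,0.65]$ and $\zeta_2$ does so on $[0.65,0.7]$. Choose $S\geq R+1$ with $S\geq(1+\sup|\zeta_2'|)\sup|\nabla V^j|$ for $j\in J$. For $c\in Z^j$ and $s=|x-c|/h\leq0.7$, set
$$U^j(x)=V^j(x)+\zeta_2(s)\big(V^j(c)-V^j(x)\big)-S\,\zeta_1(s)(x-c),$$
and leave $V$ unchanged otherwise. Then $(c)$ holds. Where $s\leq0.65$ we have, with $e=(x-c)/|x-c|$,
$$\nabla U^j+S\,\Id=S\big((1-\zeta_1(s))\,\Id-s\,\zeta_1'(s)\,e\otimes e\big)\geq0,$$
and this matrix is zero for $s\leq0.6$. At all other points $|\nabla U^j|\leq S$. This proves $(b)$. $\;\Box$

\medskip
Fix a Lipschitz domain $O'$. For $U$ pinned as in Definition \ref{defpin} and $0<R\leq S-1$, put
$$\KK(U,R)=\nabla U(\overline{O'})\cup\{\xi\in\M:|\xi|\leq R\},$$
$$\sigma(\xi)=\min_{j\in J}\ \min\Big\{\det(\xi^j+S\,\Id),\ \min_{|e|=1}\langle(\xi^j+S\,\Id)e,e\rangle\Big\}.$$
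The ball of radius $R$ is included because we shall add infinitely many penalties, and their sum must be locally finite. The continuous function $\sigma$ bounds the share of this ball in a point of the hull.

\begin{prop}\label{propH}
There is a constant $C$, depending only on $n,\kappa,R,S$ and $\max_{j\in J}\sup_{O'}|\nabla U^j|$, such that every $\xi\in\KK(U,R)^{pc}$ satisfies:\\
$(a)$ $\sigma(\xi)\geq0$, $\;|\omega(\xi)|^2\leq C\sigma(\xi)$, and $|\xi^j+S\,\Id|\leq C$ for $j\in J$;\\
$(b)$ if $j\in J$, $0<d\leq1$ and $B(y(\xi),d)\subset D^j$, then $|\xi^j+S\,\Id|\leq Cd^{-2}\sigma(\xi)$;\\
$(c)$ if $\sigma(\xi)=0$, then $\xi=\nabla U(y(\xi))$.
\end{prop}
Proof of Proposition \ref{propH}. There is a finitely supported probability measure $\nu$ on $\KK(U,R)$ with $T(\xi)=\int T\,d\nu$. It gives weights $t_i$ to matrices $\nabla U(z_i)$, $z_i\in\overline{O'}$, and the remaining weight $\tau=1-\sum t_i$ to matrices of norm at most $R$.

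Let $j\in J$. A matrix $\zeta$ of the first kind satisfies $\zeta^j+S\,\Id\geq0$, and one of the second kind satisfies $\zeta^j+S\,\Id\geq1$. Since $\det(\zeta^j+S\,\Id)$ is an affine function of $T(\zeta)$, integration and (\ref{det}) give
$$\sigma(\xi)\geq\tau .$$
As $\omega(\nabla U(z_i))=0$, we have $|\omega(\xi)|^2\leq\int|\omega|^2d\nu\leq R^2\tau$. Assertion $(a)$ follows.

Now consider the following sum of minors of order two of the block $\zeta^0$:
$$q(\zeta)=\sum_{i\neq j}\big(\zeta^0_{ii,i}\,\zeta^0_{ij,j}-\zeta^0_{ii,j}\,\zeta^0_{ij,i}\big).$$
If $\zeta^0=\ell(y)$, then $q(\zeta)=2(n-1)\kappa^2|y|^2$. By Young's inequality, $q(\zeta)\geq\kappa^2|y(\zeta)|^2-C|\omega(\zeta)|^2$ for all $\zeta$. Since $q$ is quadratic and $\xi$ is the barycentre of $\nu$, we have $\int q(\zeta-\xi)\,d\nu(\zeta)=\int q\,d\nu-q(\xi)=0$. Therefore
\begin{equation}\label{var}
\sum_it_i|z_i-y(\xi)|^2\leq C\int|\omega(\zeta)-\omega(\xi)|^2d\nu(\zeta)\leq C\int|\omega|^2d\nu\leq C\tau .
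\end{equation}
In the situation of $(b)$, the points $z_i\in B(y(\xi),d)$ contribute nothing to $\xi^j+S\,\Id=\int(\zeta^j+S\,\Id)\,d\nu$. By (\ref{var}), the other terms have total weight at most $Cd^{-2}\tau+\tau$. This proves $(b)$. If $\sigma(\xi)=0$, then $\tau=0$, and by (\ref{var}) $\nu$ is the Dirac mass at $\nabla U(y(\xi))$. $\;\Box$

\section{Two properties of a differential inclusion}
Let $V$ be $S$-pinned on $D$ in the blocks $J$, and let $0<R\leq S-1$. Let $0<\eta\leq1/4$ be such that $g^{-1}(D)\subset O'$ for all $g\in\HH_{2\eta}$. A \emph{seed} is a ball $B(a,\rho)$ with $\rho\leq1/2$ and $B(a,8\rho)\subset D^j$ for some $j\in J$.

\begin{thm}\label{thmI}
For every seed $B_*$ and every $\eta'\in(0,\eta]$ there is $\delta>0$ with the following property. Let $U$ be any smooth map with $U^j=V^j$ for $j\in\{0\}\cup J$. Suppose that $v\in W^{1,\infty}(O',\R^m)$ and $g\in\HH_\eta$ satisfy
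$$\nabla v\in\KK(U,R)^{pc}\ \mbox{ almost everywhere},\qquad\osc_{g^{-1}(B_*)}(v-V^g)\leq\delta .$$
Then there is $g'\in\HH$ with $\|g'-g\|\leq\eta'$ such that $v-U^{g'}$ is constant on $g'^{-1}(D)$.
\end{thm}
It will be essential that $\delta$ does not depend on the other blocks of $U$, while the conclusion concerns all of them.

\medskip\noindent
Proof of Theorem \ref{thmI}. Write $y(x)=y(\nabla v(x))$ and $\sigma(x)=\sigma(\nabla v(x))$. For a ball $B\subset O'$ let $g_B$ be as in Proposition \ref{propK}, and put $t(B)=\avg{B}\sigma\,dx$. By Propositions \ref{propK} and \ref{propH}$(a)$,
\begin{equation}\label{korn}
\avg{B}|y-g_B|^2\,dx\leq C\,t(B).
\end{equation}
In particular $y=g_B$ almost everywhere on $B$ if $t(B)=0$. Once $j\in J$ is chosen, we write $\Phi(x)=v^j(x)+Sx$. Almost everywhere, and for every unit vector $e$,
\begin{equation}\label{Phi}
|\nabla\Phi|\leq C,\qquad0\leq\sigma\leq\det\nabla\Phi,\qquad\sigma\leq\partial_e\langle\Phi,e\rangle .
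\end{equation}
The constants do not depend on $v$ or on the choice of $U$. The first property says that $\sigma$ vanishes as soon as it is small on average.

\begin{lem}\label{lemE}
For every $d\in(0,1]$ there is $\varepsilon_0>0$, independent of $U$ and $v$, such that the following holds. If $B(a,4d)\subset D^j$, and if a ball $B\subset O'$ satisfies $t(B)\leq\varepsilon_0$ and $\sup_B|g_B-a|\leq d$, then $\sigma=0$ almost everywhere on $\frac12B$.
\end{lem}
Proof of Lemma \ref{lemE}. We first show that, for every ball $B'\subset O'$,
\begin{equation}\label{decay}
\sup_{B'}|g_{B'}-a|\leq2d\quad\Longrightarrow\quad t(\tfrac12B')\leq C_d\,t(B')^{1+1/n}.
\end{equation}
At the points of $B'$ where $|y-g_{B'}|\leq d$, we have $B(y,d)\subset D^j$, and Proposition \ref{propH}$(b)$ gives $|\nabla\Phi|\leq Cd^{-2}\sigma$. At the other points $|\nabla\Phi|\leq Cd^{-2}|y-g_{B'}|^2$. By (\ref{korn}),
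$$\avg{B'}|\nabla\Phi|\,dx\leq C_d\,t(B').$$
Let $r$ be the radius of $B'$ and $\overline\Phi$ the mean of $\Phi$ on $B'$. Take $\chi\in C_c^\infty(B')$ with $\chi\geq0$, $\chi=1$ on $\frac12B'$ and $|\nabla\chi|\leq4/r$. By (\ref{Phi}) and an integration by parts,
$$\int_{\frac12B'}\sigma\leq\int\chi\det\nabla\Phi=-\int(\Phi_1-\overline\Phi_1)\det(\nabla\chi,\nabla\Phi_2,\dots,\nabla\Phi_n)\leq\frac Cr\int_{B'}|\Phi-\overline\Phi|\,|\nabla\Phi| .$$
The last step uses $n\geq2$ and the bound on $\nabla\Phi$. The Sobolev--Poincar\'e inequality and the same bound give
$$\Big(\avg{B'}|\Phi-\overline\Phi|^{\frac n{n-1}}\Big)^{\frac{n-1}n}\leq C_d\,r\,t(B'),\qquad\Big(\avg{B'}|\nabla\Phi|^n\Big)^{\frac1n}\leq C_d\,t(B')^{\frac1n}.$$
So (\ref{decay}) follows from H\"older's inequality.

Now let $r$ be the radius of $B$, and let $x\in\frac12B$. Put $B_0=B$ and $B_i=B(x,2^{-i}r)$ for $i\geq1$. The map $g_{B_{i+1}}-g_{B_i}$ is the projection of $y-g_{B_i}$ on $\HH$ in $L_2(B_{i+1},\R^n)$. Hence (\ref{norm}) and (\ref{korn}) give
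$$\sup_{B_{i+1}}|g_{B_{i+1}}-g_{B_i}|\leq C_1\,t(B_i)^{1/2}.$$
Choose $\varepsilon_0$ so that $C_d(2^n\varepsilon_0)^{1/n}\leq1/2$ and $C_1\sum_{i\geq0}(2^{n+1-i}\varepsilon_0)^{1/2}\leq d$. We have $t(B_1)\leq2^n\varepsilon_0$. By induction, using (\ref{decay}) on $B_i$ for $i\geq1$,
$$t(B_i)\leq2^{n+1-i}\varepsilon_0,\qquad\sup_{B_i}|g_{B_i}-a|\leq d+C_1\sum_{l<i}t(B_l)^{1/2}\leq2d .$$
Thus $t(B_i)\to0$, and $\sigma$ vanishes at each of its Lebesgue points in $\frac12B$. $\;\Box$

\medskip
The second property is a unique continuation principle. It requires no smallness.

\begin{lem}\label{lemU}
Let $g'\in\HH_{2\eta}$ and $G=g'^{-1}(D)$. If $\sigma=0$ and $y=g'$ almost everywhere on a nonempty open subset of $G$, then the same holds almost everywhere on $G$.
\end{lem}
Proof of Lemma \ref{lemU}. Let $E$ be the largest open subset of $G$ on which both equalities hold almost everywhere, and suppose that $E\neq G$. As $G$ is connected, $E$ has a boundary point in $G$. The largest ball contained in $E$ and centred at a nearby point of $E$ then has a boundary point $x_0\in G\setminus E$. Put $a=g'(x_0)$, and choose $j\in J$ and $d\in(0,1]$ with $B(a,4d)\subset D^j$. Let $B^\circ\subset E$ be a ball with $x_0\in\partial B^\circ$, so small that $g'(B^\circ)\subset D^j$.

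By Proposition \ref{propH}$(c)$, $\nabla v=(\nabla U)\circ g'$ on $B^\circ$, so $\nabla\Phi=0$ there. Subtracting a constant, we suppose that $\Phi=0$ on $\overline{B^\circ}$. By (\ref{Phi}), in a ball around $x_0$ the map $\Phi$ is Lipschitz and monotone: $\langle\Phi(x)-\Phi(z),x-z\rangle\geq0$.

Let $e$ be a unit vector tangent to $\partial B^\circ$ at $x_0$, and write $B_r=B(x_0,r)$. For small $r$, the sphere $\partial B^\circ$ contains points $z_\pm=x_0\pm\sqrt r\,e+O(r)$. For $x\in\overline{B_r}$ we have $|\Phi(x)|\leq Cr$ and $\langle\Phi(x),x-z_\pm\rangle\geq0$. Hence
$$\sqrt r\,|\langle\Phi(x),e\rangle|\leq|\Phi(x)|\,O(r)=O(r^2).$$
The last inequality of (\ref{Phi}) and the divergence theorem now give
$$t(B_r)\leq\frac nr\sup_{\overline{B_r}}|\langle\Phi,e\rangle|=O(\sqrt r).$$
The set $B_r\cap B^\circ$ contains a ball of radius $r/2$, on which $y=g'$. By (\ref{norm}) and (\ref{korn}), $\sup_{B_r}|g_{B_r}-g'|\to0$, and therefore $\sup_{B_r}|g_{B_r}-a|\to0$. So Lemma \ref{lemE} applies to $B_r$ for small $r$, and $\sigma=0$ on $B_{r/2}$. On this ball $y$ agrees with an element of $\HH$, which must be $g'$ because the ball meets $B^\circ$. Thus $x_0\in E$, a contradiction. $\;\Box$

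\medskip\noindent
End of the proof of Theorem \ref{thmI}. Let $B_*=B(a,\rho)$ with $B(a,8\rho)\subset D^j$, and put $d=2\rho$. The ball $B=g^{-1}(B_*)$ lies in $O'$ and has radius at least $\rho/2$. On $B$, the block $j$ of $V^g$ has gradient $-S\,\Id$. So $\osc_B\Phi\leq\delta$, and (\ref{Phi}) gives $t(B)\leq C\delta/\rho$.

Moreover $y-g=y(\nabla(v-V^g))$ is a fixed linear function of the gradient of a map whose oscillation on $B$ is at most $\delta$. Integrating by parts against the elements of $\HH$, we obtain
$$\|g_B-g\|+\|g_{\frac12B}-g\|\leq C_\rho\,\delta .$$
Since $\sup_B|g-a|\leq\rho$, Lemma \ref{lemE} applies to $B$ if $\delta$ is small enough. Thus $\sigma=0$ and $y=g'$ on $\frac12B$, where $g'=g_{\frac12B}$. For small $\delta$ we also have $\|g'-g\|\leq\eta'$ and $g'(\frac12B)\subset D$. None of these conditions on $\delta$ involves $U$, $v$ or $g$. By Lemma \ref{lemU} and Proposition \ref{propH}$(c)$, $\nabla v=(\nabla U)\circ g'$ almost everywhere on the connected open set $g'^{-1}(D)$. $\;\Box$

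\section{The rigidity theorem}
\begin{thm}\label{thmR}
Let $n\geq2$ and $m\geq n(n+9)/2$. Let $O'$ be a Lipschitz domain, $O$ a domain with $\overline O\subset O'$, $M>0$ and $0<\varepsilon\leq1/2$. There exist $\kappa>0$ and
\begin{itemize}
\item a coercive polyconvex function $P\in C^\infty(\M,[0,\infty))$ which vanishes for $|\xi|\leq1$,
\item maps $\varphi\in C^\infty(\R^n,\R^m)$ and $u\in W^{1,n+1}(O',\R^m)$ with $u^0=w$, such that $u-\varphi$ belongs to $W_0^{1,n+1}(O,\R^m)$ and vanishes outside $O$,
\item a ball $B_1\subset O'\setminus\overline O$ and a number $\delta_1>0$,
\end{itemize}
with the following properties.\\
$(a)$ $|\{|\nabla u|>\varepsilon\}|\leq\varepsilon$ and $\int_{O'}\big(P(\nabla u)+|DP(\nabla u)|\big)dx\leq\varepsilon$.\\
$(b)$ $\nabla u$ is essentially unbounded on every nonempty open subset of $O$.\\
$(c)$ If $v\in W^{1,1}(O',\R^m)$ satisfies
$$\int_{O'}P(\nabla v)\,dx\leq M\qquad\mbox{and}\qquad\osc_{B_1}(v-u)\leq\delta_1,$$
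then there is $g\in\HH_\varepsilon$ such that $g^{-1}(O)\subset O'$ and $v-u^g$ is constant on $g^{-1}(O)$.
\end{thm}
Proof of Theorem \ref{thmR}. Let $u_0=(w,0)$, with $\kappa$ so small that $|\nabla u_0|\leq\varepsilon$ on $O'$. Put $\theta_1(s)=\theta(s)+s^{n+1}$, take a smooth probability density $\varrho$ supported in $[0,1]$, and define
$$P_0(\xi)=\int_0^1\big(\theta_1(|\xi|+s)-\theta_1(2)\big)^+\varrho(s)\,ds .$$
This function is smooth, convex, coercive and zero for $|\xi|\leq1$.

Let $\gamma_1\subset O'$ be a polygonal line from a point of $O'\setminus\overline O$ to a point of $O$. Let $K\subset O'$ be a compact neighbourhood of $\overline O\cup\gamma_1$. Fix $0<\eta\leq\min(\varepsilon,1/4)$ such that $g^{-1}(K)\subset O'$ for all $g\in\HH_{2\eta}$. Put $D_0=O'\setminus\overline O$. Let $J_k=\{1,2\}$ for odd $k$ and $J_k=\{3,4\}$ for even $k$.

We construct smooth maps $u_k$ and penalties $P_k$ in the order
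$$u_1,\quad u_2,\quad P_1,\quad u_3,\quad P_2,\quad u_4,\quad P_3,\ \dots$$
When $u_k$ is chosen, the penalties already defined are those of index $i\leq(k-2)^+$.

\emph{Choice of $u_k$.} If $k\geq2$, take a polygonal line $\gamma_k\subset O$ which meets $D_{k-1}$ and passes within $1/k$ of every point of $O$. For $k\geq1$, apply Proposition \ref{propC} to $V=u_{k-1}$, $J=J_k$, $R=k$ and $\gamma=\gamma_k$. We obtain a map $u_k$ which is $S_k$-pinned on a union of equal balls $D_k$, with $S_k\geq k+1$, and which equals $u_{k-1}$ outside a compact set $A_k$. As $h\to0$, we have $|A_k|=O(h^{n-1})$ while $\nabla u_k$ stays bounded on $O'$. We can therefore take $h\leq1/k$ so small that:
\begin{itemize}
\item[(i)] $A_k\subset K$, and $A_k\subset O$ if $k\geq2$; the set $D_k$ meets $O$, and one of its balls lies in $D_{k-1}$;
\item[(ii)] $u_k-u_{k-1}$ has norm at most $2^{-k}$ in $L_\infty$ and in $W^{1,n+1}$;
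\item[(iii)] for $1\leq i<k$, $|A_k|$ is at most $2^{-k}$ times the measure of one ball of $D_i$;
\item[(iv)] $\displaystyle\int_{A_k}\Big(1+\sum_{i=0}^{(k-2)^+}\big(P_i+|DP_i|\big)(\nabla u_k)\Big)dx\leq2^{-k}\varepsilon$.
\end{itemize}
By (i) there is a seed $B_k$ for $u_k$ contained in $D_{k-1}$. Let $\delta_k\leq1/k$ be given by Theorem \ref{thmI} for $V=u_k$, $R=k$, this seed and $\eta'=2^{-k-1}\eta$.

\emph{Choice of $P_k$.} Suppose that $u_{k+1}$ and $\delta_{k+1}$ have been chosen. By Lemma \ref{lemP} there is a smooth polyconvex $p_k\geq0$ whose zero set is $\KK(u_{k+1},k)^{pc}$. We put $P_k=\Lambda_kp_k$, where $\Lambda_k$ comes from the next lemma.

\begin{lem}\label{lemL}
There is $\Lambda_k>0$ with the following property. If $v\in W^{1,1}(O',\R^m)$ and $g\in\HH_\eta$ satisfy
$$\int_{O'}(P_0+\Lambda_kp_k)(\nabla v)\,dx\leq M,\qquad\osc_{g^{-1}(B_k)}(v-u_k^g)\leq\delta_k,$$
then there is $g'\in\HH$ such that
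$$\|g'-g\|\leq2^{-k}\eta,\qquad\osc_{g'^{-1}(D_k)}(v-u_{k+1}^{g'})\leq\delta_{k+1}.$$
\end{lem}
Proof of Lemma \ref{lemL}. Otherwise, for every integer $i\geq1$, some pair $(v_i,g_i)$ satisfies the assumptions with $\Lambda_k=i$ but not the conclusion. We may suppose that $v_i$ has mean zero. As $P_0$ is coercive, along a subsequence $v_i$ converges to some $v$ weakly in $W^{1,n+1}$ and uniformly, and $g_i\to g\in\HH_\eta$. By lower semicontinuity $\int_{O'}p_k(\nabla v)\,dx=0$, that is, $\nabla v\in\KK(u_{k+1},k)^{pc}$ almost everywhere. Also $\osc_{g^{-1}(B_k)}(v-u_k^g)\leq\delta_k$.

The maps $u_{k+1}$ and $u_k$ differ only in the blocks $J_{k+1}$, which are disjoint from $J_k$. So Theorem \ref{thmI} applies with $V=u_k$ and $U=u_{k+1}$. It gives $g'$ with $\|g'-g\|\leq2^{-k-1}\eta$ such that $v-u_{k+1}^{g'}$ is constant on $g'^{-1}(D_k)$. For large $i$ this $g'$ satisfies the conclusion for $(v_i,g_i)$, a contradiction. $\;\Box$

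\medskip\noindent
End of the proof of Theorem \ref{thmR}. Define
$$P=\sum_{k\geq0}P_k,\qquad\varphi=u_1,\qquad u=\lim_ku_k .$$
For $k\geq1$, $P_k$ vanishes on $\{|\xi|\leq k\}$. The sum is thus locally finite, and $P$ is smooth, polyconvex, coercive and zero for $|\xi|\leq1$. By (ii), $u_k\to u$ uniformly and in $W^{1,n+1}(O',\R^m)$. By (i), $u_k-\varphi\in C_c^\infty(O,\R^m)$.

Since $\sum|A_k|<\infty$, almost every $x\in O'$ belongs to finitely many $A_k$. Let $k$ be the last such index, with $k=0$ if there is none. Then, almost everywhere, $\nabla u(x)=\nabla u_i(x)$ for all $i\geq k$. For $i\geq\max(k-1,1)$ the matrix $\nabla u(x)=\nabla u_{i+1}(x)$ is a zero of the non negative function $P_i$, and hence of $DP_i$. If $k=0$, then $|\nabla u(x)|\leq\varepsilon$, so $P_0$ and $DP_0$ vanish there too. Summing (iv) over $k\geq1$ gives $(a)$.

A nonempty open subset of $O$ contains a ball of $D_k$ for every large $k$. By (iii), at least half of this ball lies outside all the later sets $A_i$. On that part $|\nabla u|=|\nabla u_k|\geq S_k>k$. This proves $(b)$.

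Let $v$ be as in $(c)$. We claim that there are $g_k\in\HH_\eta$ with $g_1=\id$ and
\begin{equation}\label{ind}
\|g_{k+1}-g_k\|\leq2^{-k}\eta,\qquad\osc_{g_{k+1}^{-1}(D_k)}\big(v-u_{k+1}^{g_{k+1}}\big)\leq\delta_{k+1}\qquad(k\geq1).
\end{equation}
Indeed $u=u_1$ on $B_1$, so Lemma \ref{lemL} applies to $(v,\id)$ for $k=1$. Suppose that (\ref{ind}) holds up to the index $k$. Then $g_{k+1}\in\HH_\eta$, and since $B_{k+1}\subset D_k$, the pair $(v,g_{k+1})$ satisfies the assumptions of Lemma \ref{lemL} for the index $k+1$. This proves the claim.

The sequence $(g_k)$ converges to some $g\in\HH_\eta$, and $g^{-1}(O)\subset O'$. Every point of $O$ is a limit of points $a_k\in D_k$. Since $v$ is continuous, $u_k\to u$ uniformly and $\delta_k\to0$, we conclude from (\ref{ind}) that $v-u^g$ is constant on $g^{-1}(O)$. $\;\Box$

\section{Sequential weak lower semicontinuity at a given point}
No boundary condition is imposed in this section.

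\begin{thm}\label{thmA}
Let $n\geq2$, $m\geq n(n+9)/2$ and $\varepsilon>0$, and let $\Omega$ be a Lipschitz domain. There are a coercive $f\in C^\infty(\M,[0,\infty))$ and $u\in W^{1,n+1}(\Omega,\R^m)$ with $I_f(u)<\infty$ such that:\\
$(a)$ $I_f$ is sequentially lower semicontinuous at $u$ for the weak topology of $W^{1,1}(\Omega,\R^m)$;\\
$(b)$ outside a set of measure at most $\varepsilon$, the form $D^2f(\nabla u(x))$ is negative definite and $Qf(\nabla u(x))\leq f(\nabla u(x))-3/4$;\\
$(c)$ there is no Borel function $F:\M\to[0,\infty]$ such that $\overline I_f=I_F$ on $W^{1,1}(\Omega,\R^m)$.
\end{thm}
Proof of Theorem \ref{thmA}. We may suppose that $\varepsilon<\min(1,|\Omega|)$. Choose domains $\Omega_0$ and $O$ with $\overline{\Omega_0}\subset O$, $\overline O\subset\Omega$ and $|\Omega\setminus\Omega_0|\leq\varepsilon/2$. Apply Theorem \ref{thmR} with $O'=\Omega$, $M=|\Omega|+1$ and $\varepsilon/2$ in place of $\varepsilon$. Fix a smooth function $\psi:\M\to[0,1]$ such that
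\begin{equation}\label{psi}
\psi(\xi)=1-|\xi|^2\ \mbox{ for }|\xi|\leq3/4,\qquad\psi(\xi)=0\ \mbox{ for }|\xi|\geq1 .
\end{equation}
Take $\chi\in C_c^\infty(O,[0,1])$ equal to $1$ on $\Omega_0$, and put
$$W(\xi)=\psi(\xi)\,\chi(y(\xi)),\qquad f=P+W .$$
Then $I_f(u)\leq M$.

We have $Qf=P$. Indeed $P=QP\leq Qf\leq f$, and $f=P$ for $|\xi|\geq1$. A matrix of norm less than $1$ lies on a segment of rank one direction with both ends on the unit sphere, where $f=0$, so $Qf$ vanishes at it. Now let $x\in\Omega_0$ satisfy $|\nabla u(x)|\leq1/2$. The label of $\nabla u(x)$ is $x$, so $f(\xi)=1-|\xi|^2$ near $\nabla u(x)$, while $Qf(\nabla u(x))=0$. This proves $(b)$.

Suppose that $v_i\rightharpoonup u$ in $W^{1,1}$ and $\lim_iI_f(v_i)<I_f(u)$. Then $I_P(v_i)\leq M$ for large $i$, so $v_i\to u$ weakly in $W^{1,n+1}$ and uniformly. By Theorem \ref{thmR}$(c)$, for large $i$ there is $g_i\in\HH_{1/2}$, of ratio $\lambda_i$, with $\nabla v_i=(\nabla u)\circ g_i$ on $g_i^{-1}(O)\subset\Omega$. Along a subsequence $g_i\to g$. On a ball with closure in $g^{-1}(O)$, the label of $\nabla v_i$ is $g_i$ for large $i$, and it converges weakly to the label of $\nabla u$. Hence $g=\id$ and $\lambda_i\to1$. Since $W(\nabla u)=0$ outside $O$,
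$$I_W(v_i)\geq\int_{g_i^{-1}(O)}W(\nabla v_i)\,dx=\lambda_i^{-n}I_W(u)\longrightarrow I_W(u).$$
Together with $\liminf_iI_P(v_i)\geq I_P(u)$, this contradicts our supposition and proves $(a)$.

Finally suppose that $\overline I_f=I_F$. Adding rescaled periodic oscillations to the linear map $x\mapsto\xi x$ shows that $F(\xi)\leq Qf(\xi)$ for all $\xi$. By $(a)$ and $(b)$ we get $I_f(u)=\overline I_f(u)\leq I_{Qf}(u)<I_f(u)$, which is impossible. $\;\Box$

\section{More on minimizers}
Let $n\geq2$, $m\geq n(n+9)/2$, and let $\Omega$ be a Lipschitz domain. For $\varphi\in C^\infty(\R^n,\R^m)$ we put $\mathcal{A}=\varphi+W_0^{1,1}(\Omega,\R^m)$. We call $u\in\mathcal{A}$ an \emph{isolated minimizer} if $I_f(u)<\infty$ and
$$I_f(v)\geq I_f(u)+1\qquad\mbox{for every }v\in\mathcal{A}\setminus\{u\}.$$
A spherical shell is an example of a domain whose closure is not star-shaped.

\begin{thm}\label{thmB}
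For every $\varepsilon>0$ there are a coercive $f\in C^\infty(\M,[0,\infty))$ and a smooth $\varphi$ such that:\\
$(a)$ $\min_{\mathcal{A}}I_{Qf}<\inf_{\mathcal{A}}I_f$;\\
$(b)$ if $\overline\Omega$ is not star-shaped, then $I_f$ has an isolated minimizer $u$, and $D^2f(\nabla u)$ is negative definite outside a set of measure at most $\varepsilon$.
\end{thm}

\begin{thm}\label{thmC}
There are a coercive strongly polyconvex $f\in C^\infty(\M,[0,\infty))$ and a smooth $\varphi$ such that:\\
$(a)$ every locally Lipschitz $v\in\mathcal{A}$ satisfies $I_f(v)\geq\min_{\mathcal{A}}I_f+1$;\\
$(b)$ if $\overline\Omega$ is not star-shaped, then $I_f$ has an isolated minimizer $u$ with $Df(\nabla u)\in L_1(\Omega,\M)$, and on every nonempty open subset of $\Omega$ the gradient $\nabla u$ is essentially unbounded and the distribution $\operatorname{div}Df(\nabla u)$ is not zero.
\end{thm}
Both proofs use the following lemma.

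\begin{lem}\label{lemS}
If $\overline\Omega$ is not star-shaped and $\varepsilon$ is small enough, the only $g\in\HH_\varepsilon$ with $g^{-1}(\overline\Omega)\subset\overline\Omega$ is the identity.
\end{lem}
Proof of Lemma \ref{lemS}. Suppose that $g_i\to\id$, $g_i\neq\id$ and $g_i^{-1}(\overline\Omega)\subset\overline\Omega$. As $\overline\Omega$ is compact, $g_i^{-1}$ has ratio less than $1$ and its fixed point $c_i$ lies in $\overline\Omega$. We may suppose that $c_i\to c$. The ratios tend to $1$, so for each $s\in(0,1)$ suitable iterates of $g_i^{-1}$ converge to $x\mapsto c+s(x-c)$. Hence $\overline\Omega$ is star-shaped about $c$. $\;\Box$

\medskip\noindent
Proof of Theorems \ref{thmB} and \ref{thmC}. Take $\varepsilon\leq\frac12\min(1,|\Omega|)$, small enough for Lemma \ref{lemS} if $\overline\Omega$ is not star-shaped. Apply Theorem \ref{thmR} with $O=\Omega$, a ball $O'\supset\overline\Omega$ and $M=|\Omega|+2$. Consider an integrand $f=P+W$, where $W\geq0$ is smooth and $I_W(u)\leq|\Omega|$.

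Let $v\in\mathcal{A}$ satisfy $I_f(v)\leq I_f(u)+1$, and extend it to $O'$ by $\varphi$. Then $v=u$ outside $\Omega$, in particular on $B_1$, and
$$\int_{O'}P(\nabla v)\,dx\leq\int_{O'}P(\nabla u)\,dx+|\Omega|+1\leq M .$$
So $v-u^g$ is constant on $g^{-1}(\Omega)$ for some $g\in\HH_\varepsilon$. The open set $g^{-1}(\Omega)\setminus\overline\Omega$ is empty. Otherwise the label of $\nabla v(x)$ would equal both $x$ and $g(x)$ on it, which forces $g=\id$ and is then absurd. Since $\Omega$ is the interior of its closure, we have shown that
\begin{equation}\label{copy}
g^{-1}(\Omega)\subset\Omega\qquad\mbox{and}\qquad\nabla v=(\nabla u)\circ g\ \mbox{ on }g^{-1}(\Omega).
\end{equation}
If $\overline\Omega$ is not star-shaped, Lemma \ref{lemS} gives $g=\id$, and the boundary condition gives $v=u$. In this case $u$ is an isolated minimizer.

For Theorem \ref{thmB} take $W=\psi$, as in (\ref{psi}). Then $f=1-|\xi|^2$ for $|\xi|\leq3/4$, and $(b)$ follows from Theorem \ref{thmR}$(a)$. As in Section 6, $Qf=P$, and $I_P$ attains its minimum on $\mathcal{A}$ by the direct method. If $v\in\mathcal{A}$ and $I_f(v)\leq I_f(u)+1$, then by (\ref{copy}) $|\nabla v|\leq1/2$ on a set of measure at least $2^{-n-1}|\Omega|$. Hence
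$$I_f(v)\geq I_{Qf}(v)+\tfrac34\,2^{-n-1}|\Omega| .$$
Applying this to a minimizing sequence proves $(a)$.

For Theorem \ref{thmC} take $W=t|\xi|^2$, where $0<t\leq|\Omega|/\int_\Omega|\nabla u|^2dx$. The minimum exists by the direct method. By (\ref{copy}) and Theorem \ref{thmR}$(b)$, no $v\in\mathcal{A}$ with $I_f(v)\leq I_f(u)+1$ is locally Lipschitz, which proves $(a)$. The field $Df(\nabla u)=DP(\nabla u)+2t\nabla u$ is integrable by Theorem \ref{thmR}$(a)$. If it were divergence free on a ball for two values of $t$, then $u$ would be harmonic on this ball, contrary to Theorem \ref{thmR}$(b)$. So each ball of a countable base of $\Omega$ excludes at most one value of $t$, and any remaining value gives $(b)$. $\;\Box$

\begin{rem}
Some condition on $\Omega$ is needed for the map $u$ to be isolated. Let $\Omega$ be the unit ball and $s<1$. The map equal to $s\,u(x/s)$ for $|x|\leq s$ and to $|x|\,\varphi(x/|x|)$ for $s<|x|<1$ belongs to $\mathcal{A}$. It differs from $u$, being Lipschitz near the boundary, and its energy tends to $I_f(u)$ as $s\to1$.
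\end{rem}

\end{document}
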